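# Functional Canonical Analysis for Processes with Prescribed Laws

Claude

*Autonomous unpublished manuscript*

We ask which canonical correlations and canonical variables two square integrable processes can have when the law of each is given. For processes of infinite rank, we show that all cross-correlation operators of sufficiently small norm can occur if and only if, for both processes, every vector of $k$ orthonormal linear functionals retains information of order $k$ after white noise is added. We bound the admissible norm from below in terms of one index of each law, and the bound is best possible for all values of the two indices. It gives dimension-free results for subgaussian laws and, through the slicing theorem, a universal constant for log-concave laws. We also characterize the laws for which all sufficiently small Hilbert-Schmidt operators can occur.

*Key words:* Canonical correlation, coupling, Fréchet problem, Gaussian copula, log-concave law, mutual information, Sidon set

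## 1. Introduction

Canonical analysis describes the linear dependence between two random curves by a sequence of correlations and two sequences of uncorrelated variables. Following Leurgans, Moyeed and Silverman (1993), He, Müller and Wang (2003) gave conditions under which these components exist and decomposed the processes in terms of them. Eubank and Hsing (2008) gave a formulation that does not require square integrable weight functions. Yamamoto and Terada (2026) treat several processes.

He, Müller and Wang also took up the converse problem. In their Example 5.2, intended for simulation and for the study of dependence, they build processes from prescribed canonical components. The laws of the two processes are an outcome of that construction. In applications the laws come first: curves may be bounded, monotone, or random shifts of a template. It is then unclear which canonical decompositions are possible. The same question determines what can be said about the cross-covariance when the two curves are recorded on different subjects.

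For two real variables the answer goes back to Hoeffding (1940). For vectors there are constructions by perturbation of the product law (Sarmanov, 1966; Cuadras, 1992) and by transformation of latent variables (Li and Hammond, 1975; Li, Scarsini and Shaked, 1996; Fan and Henry, 2023). With scalar marginals, the latent Gaussian method fails more and more often as the dimension grows (Ghosh and Henderson, 2003). Functional data call for results that do not deteriorate with the dimension.

The closest result of that kind known to us comes from harmonic analysis. Improving on Bourgain and Lewko (2017), Pisier (2017) proved that a uniformly bounded subgaussian orthonormal system satisfies
$$\sum|c_i|\le C\,\Big\|\sum c_i\phi_i(x)\phi_i(y)\Big\|_\infty .$$
In dual form, this produces signed measures with prescribed diagonal moments. We need probability measures, with exact marginals and with every cross moment prescribed.

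We obtain three results. First, we give necessary and sufficient conditions on the two laws under which every Hilbert-Schmidt operator, or every compact operator, occurs after scaling. These are the two classes of cross-correlation operators considered by He, Müller and Wang. In the compact case, for processes of infinite rank, the condition is a positive information rate. Second, we find the exact worst case of the admissible operator norm, given how well each process can be correlated with a Gaussian one, and show that a Gaussian copula attains it. Third, we deduce that log-concave laws admit all canonical structures whose first correlation is below a universal constant. We do not compute the admissible norm for each individual pair of laws.

Section 2 introduces the problem and Section 3 gives its dual form. The main results are in Section 4. Section 5 treats special classes of laws and families of processes. The proofs are in Section 6, and the known facts that they use are stated in an appendix.

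## 2. Canonical Correlation for Processes with Given Laws

Let $X\in L_2(T_1)$ and $Y\in L_2(T_2)$ be random elements of separable real Hilbert spaces. We assume that their means vanish and that $0<E\|X\|^2,\ E\|Y\|^2<\infty$. Let $M_X$ be the mean square closure of $\{\langle u,X\rangle: u\in L_2(T_1)\}$, with scalar product $\langle U,U'\rangle=E[UU']$. The standardized Karhunen-Loève scores form an orthonormal basis of $M_X$, and its dimension is the *rank* of $X$. A *standardized vector* of $X$ is a vector $\mathbf U=(U_1,\dots,U_k)$ with orthonormal entries in $M_X$. These objects depend only on the law of $X$.

A *coupling* is a joint law of $(X,Y)$ with the given marginal laws. Its cross-correlation operator is the contraction $R:M_Y\to M_X$ defined by
$$\langle U,RV\rangle=E[UV],\qquad U\in M_X,\ V\in M_Y. \tag{1}$$
In the Karhunen-Loève bases, this is the operator $R_{XX}^{-1/2}R_{XY}R_{YY}^{-1/2}$ of He, Müller and Wang. If $R$ is compact, then
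$$R=\sum_i\rho_i\langle V_i,\cdot\rangle U_i, \tag{2}$$
where $\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations and the orthonormal sequences $(U_i)$, $(V_i)$ are the canonical variables. Prescribing $R$ thus prescribes the canonical components, and $\|R\|=\rho_1$, $\|R\|_{HS}^2=\sum\rho_i^2$.

**Definition 2.1** An operator $R:M_Y\to M_X$ is *realizable* if (1) holds for some coupling. The *radius* $r(X,Y)$ is the supremum of the numbers $r\ge0$ such that every $R$ with $\|R\|\le r$ is realizable.

For Gaussian processes every contraction is realizable, so the radius is one. In general, a positive radius means that the full marginal laws restrict the cross-covariance by at most a constant factor more than the marginal covariances do.

## 3. Alternative Characterization of Realizability

For standardized vectors $\mathbf U$ of $X$ and $\mathbf V$ of $Y$ of equal dimension $k$, and for $d_1\ge\dots\ge d_k>0$, put
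$$C(\mathbf U,\mathbf V;d)=\max\sum_{i=1}^k d_iE[U_iV_i],$$
where the maximum is over all couplings of $\mathbf U$ and $\mathbf V$.

**Proposition 3.1** *The realizable operators form a convex set that is compact in the weak operator topology. A bounded operator $R$ belongs to this set if and only if*
$$\sum_i d_i\langle U_i,RV_i\rangle\le C(\mathbf U,\mathbf V;d)\quad\text{for all }k,\mathbf U,\mathbf V,d. \tag{3}$$
*In particular, the supremum in Definition 2.1 is attained, and*
$$r(X,Y)=\inf_{k,\mathbf U,\mathbf V,d}\ \frac{C(\mathbf U,\mathbf V;d)}{\sum_i d_i}. \tag{4}$$

Every bounded operator is the weak limit of its finite sections in the Karhunen-Loève bases, and these have no larger norm. The radius is therefore unchanged if only such finite matrices are prescribed. They satisfy Condition 4.5 of He, Müller and Wang, so the obstructions found below are unrelated to the existence of weight functions.

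**Proposition 3.2** *Let $X$ and $Y$ have infinite rank. Then $r(X,Y)=1$ if and only if there is a random variable $L\ge0$ such that every standardized vector of either process is distributed as $L\mathbf G$, with $\mathbf G$ standard normal and independent of $L$.*

Thus, apart from Gaussian scale mixtures with a common scale law, positive definiteness of the joint covariance is not sufficient for realizability.

We define the *Gaussian index* $\kappa(X)$ as the radius of $X$ paired with a Gaussian process of infinite rank. By (4),
$$\kappa(X)=\inf_{k,\mathbf U,d}\ \frac{C(\mathbf U,\mathbf G;d)}{\sum_i d_i},\qquad \mathbf G\sim N(0,I_k). \tag{5}$$
An *isonormal process* on $M_X$ is a linear isometry $G$ from $M_X$ into a space of centered jointly Gaussian variables. For $a\ge0$, we have $a\le\kappa(X)$ if and only if $X$ can be coupled with such a process so that
$$E[U\,G(U')]=a\langle U,U'\rangle,\qquad U,U'\in M_X. \tag{6}$$
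Indeed, (6) bounds the ratio in (5) from below by $a$. For the converse, take an isometry $J$ from $M_X$ into the linear span of the Gaussian process, realize $aJ^*$, and set $G(U)=JU$.

## 4. Existence of processes with prescribed laws and canonical components

We begin with the Hilbert-Schmidt condition $\sum\rho_i^2<\infty$, which is inequality (15) of He, Müller and Wang.

**Condition 4.1** The number $\alpha(X)=\inf\{E|U|:U\in M_X,\ EU^2=1\}$ is positive.

By Hölder's inequality, this holds if the elements of $M_X$ have bounded kurtosis.

**Theorem 4.2** *Every Hilbert-Schmidt operator has a realizable positive multiple if and only if both processes satisfy Condition 4.1. In that case, $R$ is realizable whenever $\|R\|_{HS}\le\alpha(X)\alpha(Y)/4$.*

Under Condition 4.1 alone, square summability cannot be weakened at all.

**Example 4.3** Let the standardized scores of $X$ be the variables $\varepsilon_i$ and $\varepsilon_i\varepsilon_j$, $i<j$, where the $\varepsilon_i$ are independent symmetric signs. Let $Y$ be built in the same way from signs $\varepsilon_i'$. Both processes have kurtosis bounded by 81 (Bonami, 1970). Suppose that a coupling realizes (2) with $U_i=\varepsilon_i$ and $V_i=\varepsilon_i'$. Then $E[\varepsilon_i\varepsilon_j\varepsilon_i'\varepsilon_j']=0$ for $i\ne j$, so the products $\varepsilon_i\varepsilon_i'$ are orthonormal. Bessel's inequality for the constant function gives $\sum\rho_i^2\le1$. In particular, $r(X,Y)=0$.

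To go beyond square summability we need a different kind of condition. Let $I$ denote mutual information, with natural logarithms. For $\sigma>0$, define
$$\iota_\sigma(X)=\inf_{k,\mathbf U}\ \frac1k\,I(\mathbf U;\mathbf U+\sigma\mathbf Z), \tag{7}$$
where $\mathbf U$ is a standardized vector of $X$ of dimension $k$, and $\mathbf Z\sim N(0,I_k)$ is independent of $\mathbf U$.

**Condition 4.4** The information rate $\iota_1(X)$ is positive.

**Theorem 4.5** *For square integrable processes $X$ and $Y$ of infinite rank, the following are equivalent:*

(a) *every compact operator has a realizable positive multiple;*

(b) $r(X,Y)>0$;

(c) $\kappa(X)>0$ *and* $\kappa(Y)>0$;

(d) *both processes satisfy Condition 4.4.*

Although (b) concerns the pair, it is decided by each law separately. No partner of infinite rank, not even a copy of $X$, can make up for a failure of Condition 4.4. If $Y$ has finite rank, the operator and Hilbert-Schmidt norms are equivalent and $\alpha(Y)>0$. Theorem 4.2 then shows that $r(X,Y)>0$ if and only if $\alpha(X)>0$.

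The equivalence of (c) and (d) has a quantitative form.

**Proposition 4.6** *For every square integrable process and every $\sigma>0$,*
$$\sigma\big(e^{\iota_\sigma(X)}-1\big)\ \le\ \kappa(X)\ \le\ \sqrt{8\,\iota_1(X)}.$$

We now describe the couplings that lead from (c) to (b). Put $a=\kappa(X)$ and $b=\kappa(Y)$. Fix the conditional law of $X$ given $G$ under a coupling that satisfies (6). Likewise fix the conditional law of $Y$ given an isonormal process $G'$ on $M_Y$, with constant $b$. For a contraction $S:M_Y\to M_X$, take $G,G'$ jointly Gaussian with
$$E[G(U)G'(V)]=\langle U,SV\rangle,$$
and then draw $X$ and $Y$ independently from their conditional laws. We call the result the *Gaussian copula* $\pi_S$.

For $a,b\in[0,1]$, write $\bar a=\sqrt{1-a^2}$, $\bar b=\sqrt{1-b^2}$, and
$$\psi(a,b)=\max_{0\le t\le1}\,(ab\,t-\bar a\bar b\,t^2)=
\begin{cases}ab-\bar a\bar b,& ab\ge2\bar a\bar b,\\[2pt] a^2b^2/(4\bar a\bar b),& ab<2\bar a\bar b.\end{cases} \tag{8}$$
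Note that $\psi(a,b)\ge a^2b^2/4$ and $\psi(a,1)=a$.

**Theorem 4.7**

(a) *Let $X$ and $Y$ be square integrable processes of any rank, with $\kappa(X)=a$ and $\kappa(Y)=b$. Every operator $R$ with $\|R\|\le\psi(a,b)$ is realized by a Gaussian copula $\pi_S$. Hence*
$$r(X,Y)\ge\psi\big(\kappa(X),\kappa(Y)\big).$$

(b) *For all $a,b\in[0,1]$ there are square integrable processes of infinite rank with $\kappa(X)=a$, $\kappa(Y)=b$ and $r(X,Y)=\psi(a,b)$.*

Part (b) is a statement about all couplings. In the worst case over laws with given indices, no construction does better than the Gaussian copula.

## 5. Special classes and families of processes

The Gaussian index can be bounded, and sometimes computed, for standard models. We call $X$ *log-concave* if every vector $(\langle u_1,X\rangle,\dots,\langle u_k,X\rangle)$ has a log-concave law.

**Theorem 5.1**

(a) *If $Ee^{U}\le\exp(K^2EU^2/2)$ for all $U\in M_X$, then $\kappa(X)\ge1/(4K)$.*

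(b) *If, for all $k$, every standardized vector of dimension $k$ has relative entropy at most $\delta k$ with respect to $N(0,I_k)$, then $\kappa(X)\ge e^{-\delta}$.*

(c) *If $M_X$ has an orthonormal basis of independent variables with distribution functions $F_j$, then $\kappa(X)=\inf_j\int_0^1F_j^{-1}(p)\Phi^{-1}(p)\,dp$, where $\Phi$ is the standard normal distribution function.*

(d) *There is a universal constant $c>0$ such that $\kappa(X)\ge c$ and $r(X,Y)\ge c$ for all log-concave $X$ and $Y$, of finite or infinite rank.*

Part (d) uses the slicing theorem of Klartag and Lehec (2025), which builds on Guan (2024). After centering, it applies to Gaussian processes conditioned on closed convex sets of positive probability, such as sets defined by bounds or by monotonicity. The constant does not depend on the constraint or on its probability.

**Example 5.2** If both processes have independent uniform scores, then (c) gives $a=b=\sqrt{3/\pi}$. All canonical components with $\rho_1\le6/\pi-1=0.909\ldots$ can therefore be prescribed, however the canonical variables are placed relative to the principal components.

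**Example 5.3** (*Maximal covariance*) Let $X$ and $Y$ take values in the same space, and let $B=\operatorname{tr}\,(R_{XX}^{1/2}R_{YY}R_{XX}^{1/2})^{1/2}$. In the Karhunen-Loève bases, $E\langle X,Y\rangle=\operatorname{tr}(R_{XX}^{1/2}RR_{YY}^{1/2})$. The maximum of this trace over $\|R\|\le r$ is $rB$. For log-concave laws we obtain
$$cB\le\max_{\text{couplings}}E\langle X,Y\rangle\le B .$$
The upper bound is that of Gelbrich (1990). It is thus accurate within a universal factor for such laws.

**Example 5.4** (*Phase variation*) Let $X(t)=m(t+\theta)$, where $m$ is square integrable with period one and mean zero, and $\theta$ is uniform on $[0,1]$. Let $\Lambda$ be the set of positive frequencies present in $m$. Then $M_X$ has the orthonormal basis $\sqrt2\cos2\pi n\theta$, $\sqrt2\sin2\pi n\theta$, $n\in\Lambda$.

Here *Condition 4.4 holds if and only if $\Lambda$ is a Sidon set*. If $\Lambda$ is Sidon, Rudin's inequality in (A5) gives the hypothesis of Theorem 5.1(a). Conversely, let $\kappa(X)>0$. Apply (5), giving the sine and cosine of frequency $n$ the same weight $d_n$, and bound the sum by its supremum over $\theta$. This yields the hypothesis of Rider's theorem in (A5). In particular, a randomly shifted template that contains all frequencies has radius zero with every process of infinite rank.

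The bound of Theorem 4.7 also does not deteriorate with the number of processes.

**Theorem 5.5** *Let $(X_j)$ be a finite or countable family of square integrable processes with given laws and $\kappa(X_j)\ge a>0$. Let $R=(R_{jl})$ be a self-adjoint operator on $\bigoplus_jM_{X_j}$ with $R_{jj}=0$ and $\|R\|\le\psi(a,a)$. Then there is a joint law under which $X_j$ and $X_l$ have cross-correlation operator $R_{jl}$ for all $j\ne l$. If the index set is $\mathbb Z$, the laws are equal, and $R_{jl}$ depends only on $j-l$, then $(X_j)$ can be taken strictly stationary.*

## 6. Auxiliary results and proofs

**Proof of Proposition 3.1** The couplings form a convex set, which is weakly compact by Prokhorov's theorem. For fixed $U$ and $V$, the map $\pi\mapsto E_\pi[UV]$ is continuous. Indeed, $U$ and $V$ can be approximated in mean square by bounded continuous functions, and the resulting error is uniform in $\pi$. The realizable set is therefore a continuous affine image of a convex compact set.

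A linear functional that is continuous in the weak operator topology has the form $R\mapsto\sum_{j\le n}\langle x_j,Ry_j\rangle$. If it is not zero, a singular value decomposition rewrites it as the left side of (3). By (A1), its maximum over the realizable set is $C(\mathbf U,\mathbf V;d)$. The Hahn-Banach theorem now gives (3). The maximum of the left side of (3) over $\|R\|\le r$ is $r\sum d_i$, and (4) follows. ◇

**Proof of Proposition 3.2** If $r(X,Y)=1$, any standardized vectors $\mathbf U,\mathbf V$ of equal dimension can be coupled with $E[U_iV_i]=1$ for all $i$. Then $\mathbf U=\mathbf V$, so all standardized vectors of a given dimension have the same law. An orthonormal basis of $M_X$ is therefore a rotation invariant sequence, and (A6) applies. The converse follows from (4). ◇

**Proof of Theorem 4.2** We use a perturbation of Sarmanov's type. Under the product law, let $Q(x,y)=\sum d_iU_i(x)V_i(y)$ and $f=\operatorname{sign}Q$. Writing $E_x$ and $E_y$ for integration over one variable, put
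$$f^\circ=f-E_xf-E_yf+Ef.$$
Then $1+f^\circ/4$ is the density of a coupling. Since $E_xQ=E_yQ=0$,
$$C(\mathbf U,\mathbf V;d)\ge\tfrac14E|Q|\ge\tfrac14\alpha(Y)\,E\Big(\sum d_i^2U_i^2\Big)^{1/2}\ge\tfrac14\alpha(X)\alpha(Y)\Big(\sum d_i^2\Big)^{1/2}.$$
The last step is Jensen's inequality for the norm of the vector $(d_i|U_i|)$. The left side of (3) is at most $\|R\|_{HS}(\sum d_i^2)^{1/2}$, which proves sufficiency.

For necessity, consider the Hilbert-Schmidt operators $R$ such that both $R$ and $-R$ are realizable. They form a closed, convex, symmetric and absorbing set, which contains a ball of some radius $c>0$ by Baire's theorem. Fix a unit vector $V\in M_Y$ and choose $B>0$ with $E[V^2;|V|>B]\le c^2/4$. Each unit vector $U\in M_X$ can be coupled with $V$ so that
$$c=E[UV]\le B\,E|U|+c/2.$$
Thus $\alpha(X)\ge c/(2B)$. The same argument applies to $Y$. ◇

**Proof of Proposition 4.6** For the lower bound we use the triangular transport, as in Talagrand (1996). It controls all initial segments of a vector at once. Let $\mathbf W=\mathbf U+\sigma\mathbf Z$, which has a smooth, positive and bounded density. Let $F_i$ and $p_i$ be the conditional distribution function and density of $W_i$ given $W_{<i}=(W_1,\dots,W_{i-1})$. The variables $G_i=\Phi^{-1}(F_i(W_i))$ are independent and standard normal.

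Given $W_{<i}$, we have $W_i=T_i(G_i)$, where $T_i$ is increasing and $T_i'(G_i)=\Phi'(G_i)/p_i(W_i)$. Write $H$ for differential entropy. Gaussian integration by parts and Jensen's inequality give
$$E[W_iG_i]=E\,T_i'(G_i)\ge\exp E\log T_i'(G_i)=\sigma e^{\beta_i},$$
where $\beta_i=H(W_i\mid W_{<i})-\tfrac12\log(2\pi e\sigma^2)$. By the chain rule,
$$\sum_{i\le m}\beta_i=I(U_1,\dots,U_m;\,W_1,\dots,W_m)\ge m\,\iota_\sigma(X),\qquad m\le k.$$
Since $E[Z_iG_i]\le1$ and the exponential is convex,
$$\sum_{i\le m}E[U_iG_i]\ge\sigma\sum_{i\le m}(e^{\beta_i}-1)\ge m\sigma\big(e^{\iota_\sigma(X)}-1\big).$$
Multiply by $d_m-d_{m+1}$, with $d_{k+1}=0$, and sum over $m$. The lower bound follows from (5).

For the upper bound, couple $\mathbf U$ with a standard normal $\mathbf G$ so that $E\langle\mathbf U,\mathbf G\rangle\ge k\kappa(X)$. Take $\mathbf Z$ independent of both, and put $\mathbf W=\mathbf U+\mathbf Z$, $\hat{\mathbf U}=E[\mathbf U\mid\mathbf W]$ and $I_0=I(\mathbf U;\mathbf W)$. By data processing, $I(\mathbf G;\mathbf W)\le I_0$. The Cauchy-Schwarz inequality and (A3) give
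$$k\kappa(X)\le E\langle\mathbf U-\hat{\mathbf U},\mathbf G\rangle+E\big\langle\hat{\mathbf U},E[\mathbf G\mid\mathbf W]\big\rangle\le2\sqrt{2kI_0}.$$
Divide by $k$ and take the infimum over $k$ and $\mathbf U$. ◇

For a single vector, related comparisons between maximal covariance with a Gaussian vector and rate-distortion quantities appear in Liu (2025).

**Proof of Theorem 4.7(a)** We adjust the latent Gaussian covariance so as to cancel the nonlinear terms. Such an adjustment appears in Li and Hammond (1975) and in Krivine's (1979) proof of Grothendieck's inequality. Pisier (2017) also uses Mehler's formula to suppress higher order terms.

If $ab=0$, then $R=0$ and we take $S=0$. Let $ab>0$. By (6), the projection of $E[U\mid G]$ on the first Wiener chaos is $aG(U)$, and its mean is zero. Hence
$$E[U\mid G]=aG(U)+NU,$$
where $N$ maps $M_X$ linearly into the sum of the chaoses of order at least two. Conditional expectation is a contraction, so $\|N\|\le\bar a$. Similarly, $E[V\mid G']=bG'(V)+N'V$ with $\|N'\|\le\bar b$.

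By conditional independence and (A2), the cross-correlation operator of $\pi_S$ is
$$ab\,S+N^*\Gamma(S)N',\qquad\text{where}\quad\|N^*\Gamma(S)N'\|\le\bar a\bar b\,\|S\|^2. \tag{9}$$
Let $t$ attain the maximum in (8), and let $\mathcal B=\{S:\|S\|\le t\}$. This set is convex and compact in the weak operator topology. Define
$$F(S)=\frac{R-N^*\Gamma(S)N'}{ab}.$$
Since $\|R\|+\bar a\bar b\,t^2\le ab\,t$, the map $F$ sends $\mathcal B$ into itself.

The map $F$ is also continuous in the weak operator topology. Indeed, the matrix entries of $\Gamma(S)$ between exponential vectors are $\exp\langle U,SV\rangle$, which are continuous in $S$. These vectors span dense subspaces and $\|\Gamma(S)\|\le1$, so all matrix entries of $\Gamma(S)$ are continuous.

By the Schauder-Tychonoff theorem, $F$ has a fixed point $S$. By (9), $\pi_S$ realizes $R$. ◇

**Proof of Theorem 4.7(b)** We construct processes in which the correlation gained at one level is penalized quadratically at the next. Let $J_0$ have four elements, and let $J_{l+1}$ be the set of two-element subsets of $J_l$. We regard these sets as disjoint. Their sizes satisfy $k_{l+1}=k_l(k_l-1)/2\to\infty$.

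Let $(G_e)$ and $(G'_e)$ each be a family of independent standard normal variables indexed by $\bigcup_lJ_l$. For $e=\{p,q\}\in J_{l+1}$, $l\ge0$, put
$$U_e=aG_e+\bar a\,G_pG_q,\qquad V_e=bG'_e-\bar b\,G'_pG'_q .$$
Both families are orthonormal. Enumerate their indices as $e_1,e_2,\dots$, take an orthonormal sequence of functions $\theta_j$, and set
$$X=\sum_j2^{-j}U_{e_j}\theta_j,\qquad Y=\sum_j2^{-j}V_{e_j}\theta_j.$$
The isonormal process $U_e\mapsto G_e$ satisfies (6), so $\kappa(X)\ge a$. Likewise $\kappa(Y)\ge b$.

Let $r=r(X,Y)$ and take a coupling with $E[U_eV_e]=r$ for all $e$. By (A1), it is induced by a joint law of the two Gaussian families, which need not be jointly Gaussian. Put
$$\tau_l=\frac1{k_l}\sum_{p\in J_l}E[G_pG'_p]\in[-1,1].$$
Fix $l$ and write $k=k_l$. We average $E[U_eV_e]$ over $e\in J_{l+1}$. The product of the linear terms contributes $ab\,\tau_{l+1}$. For the product of the quadratic terms,
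$$\frac1{k_{l+1}}E\sum_{\{p,q\}}G_pG'_pG_qG'_q
=\frac{E\big(\sum_pG_pG'_p\big)^2-\sum_pE[G_p^2G_p'^2]}{k(k-1)}\ge\tau_l^2-\frac3{k-1}.$$

For the mixed terms, let $A$ be the symmetric $k\times k$ matrix with zero diagonal and $A_{pq}=G_{\{p,q\}}$, and let $g=(G'_p)_{p\in J_l}$. We have $E\operatorname{tr}A^4=k(k-1)(2k-1)$ and $E|g|^4\le3k^2$. Whatever the joint law,
$$E\Big|\sum_{\{p,q\}}G_{\{p,q\}}G'_pG'_q\Big|\le\tfrac12E\big[\|A\|\,|g|^2\big]\le\tfrac12(E\operatorname{tr}A^4)^{1/4}(E|g|^4)^{1/2}=O(k^{7/4}).$$
The other mixed term satisfies the same bound. Consequently,
$$r\le ab\,\tau_{l+1}-\bar a\bar b\,\tau_l^2+O(k_l^{-1/4})\le\psi(a,b)+ab\,(\tau_{l+1}-\tau_l)+O(k_l^{-1/4}).$$
Average over $0\le l<n$ and let $n\to\infty$. The differences telescope, and we obtain $r\le\psi(a,b)$.

Applying this bound with $b$ replaced by 1, so that the second process is Gaussian, gives $\kappa(X)\le\psi(a,1)=a$. Similarly $\kappa(Y)\le b$. The indices are therefore $a$ and $b$, and part (a) gives $r=\psi(a,b)$. ◇

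**Lemma 6.1** *If $Y$ has infinite rank and $r(X,Y)>0$, then $\kappa(X)>0$.*

*Proof.* Fix $0<r<r(X,Y)$ and an orthonormal basis $(V_j)$ of $M_Y$. Put $\mathbf V_n=(V_1,\dots,V_n)$ and $L_n=|\mathbf V_n|/\sqrt n$. Since $EL_n^2=1$, a subsequence converges in law to some $L$ with $EL^2\le1$. We work along this subsequence. Choose $B>0$ with $E[L^2;L\ge B]\le r^2/4$. The number $B$ depends only on $Y$, the basis and $r$.

Now fix a standardized vector $\mathbf U$ of dimension $k$, and weights $d$ with $\sum d_i=1$. Every $k\times n$ matrix of norm at most $r(X,Y)$ equals $E[\mathbf U\mathbf V_n^T]$ for some coupling. Finitely many of these matrices have a convex hull that contains the ball of radius $r$. Mixing the corresponding couplings with barycentric weights, we realize the matrices in that ball by couplings that depend measurably on the matrix.

Let $A$ be a $k\times n$ matrix of independent standard normal variables. Given $A$, couple $\mathbf U$ and $\mathbf V_n$ so that
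$$E[\mathbf U\mathbf V_n^T\mid A]=rA/\|A\|.$$
The conditional law of $\mathbf V_n$ does not depend on $A$, so these two are independent. Hence $A\mathbf V_n/\sqrt n=L_n\mathbf W$, where $\mathbf W\sim N(0,I_k)$ is independent of $L_n$. On $\{L_n=0\}$ we draw $\mathbf W$ independently. Since $AA^T/n\to I_k$ in probability, Fatou's lemma gives
$$\liminf_n\sum_id_iE[U_iW_iL_n]=\liminf_n\ r\sum_id_i\,E\frac{(AA^T)_{ii}}{\sqrt n\,\|A\|}\ge r. \tag{10}$$

For $B'>B$, we split the expectation on the left into three parts.

On $\{L_n\le B\}$, use $\eta=L_n1\{L_n\le B\}/B$ and $\mathbf G=\eta\mathbf W+\sqrt{1-\eta^2}\,\mathbf Z$, with $\mathbf Z$ standard normal and independent of everything else. The vector $\mathbf G$ is standard normal. This part equals $B\sum d_iE[U_iG_i]$, so it is at most $B\,C(\mathbf U,\mathbf G;d)$.

The part on $\{B<L_n\le B'\}$ is at most $E[L_n^2;B\le L_n\le B']^{1/2}$, by the Cauchy-Schwarz inequality and the independence of $\mathbf W$ and $L_n$. By the portmanteau theorem, its upper limit is at most $r/2$.

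The part on $\{L_n>B'\}$ is at most $\sum d_iE[U_i^2;L_n>B']^{1/2}$. The law of $\mathbf U$ is fixed and $P(L_n>B')\le B'^{-2}$. This part therefore tends to zero as $B'\to\infty$, uniformly in $n$.

Together with (10), these bounds give $C(\mathbf U,\mathbf G;d)\ge r/(2B)$. Hence $\kappa(X)\ge r/(2B)$. ◇

**Proof of Theorem 4.5** Clearly (b) implies (a). If (a) holds, apply the Baire argument from the proof of Theorem 4.2 in the Banach space of compact operators. It shows that all compact operators in some ball are realizable. Passing to weak limits of finite sections gives (b). Lemma 6.1, applied to both processes, shows that (b) implies (c). Theorem 4.7(a) gives the converse. Finally, (c) and (d) are equivalent by Proposition 4.6. ◇

**Proof of Theorem 5.1**

(a) Let $\mathbf W=\mathbf U+K\mathbf Z$ and $\hat{\mathbf U}=E[\mathbf U\mid\mathbf W]$. By (A3),
$$k=E|\mathbf U-\hat{\mathbf U}|^2+E|\hat{\mathbf U}|^2\le4K^2I(\mathbf U;\mathbf W).$$
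Proposition 4.6 gives $\kappa(X)\ge K\iota_K(X)\ge1/(4K)$.

(b) We have $H(\mathbf U+\sigma\mathbf Z)\ge H(\mathbf U)\ge\frac k2\log(2\pi e)-\delta k$. Therefore $\iota_\sigma(X)\ge\log(1/\sigma)-\delta$, and $\kappa(X)\ge e^{-\delta}-\sigma$. Let $\sigma\to0$.

(c) Denote the infimum by $a$. The $j$-th integral is the largest possible correlation of the $j$-th basis variable with a normal variable (Hoeffding, 1940). Taking $k=1$ in (5) gives $\kappa(X)\le a$. Conversely, couple each basis variable with a standard normal variable at correlation $a$, by mixing the quantile coupling with the independent one. Taking these pairs independent gives (6).

(d) Log-concavity is preserved under weak limits, so every standardized vector has a log-concave density. By (A4), $H(\mathbf U)\ge-k\log C_0$. Part (b) gives $\kappa(X)\ge(C_0\sqrt{2\pi e})^{-1}$, and likewise for $Y$. Now apply Theorem 4.7(a). ◇

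**Proof of Theorem 5.5** For each $j$, fix a coupling that satisfies (6) with constant $a$, and define $N_j$ as in the proof of Theorem 4.7(a). Regard the isonormal processes as restrictions of one isonormal process on $M=\bigoplus M_{X_j}$. The ranges of the $N_j$ are then orthogonal, so $N=\bigoplus N_j$ has norm at most $\bar a$.

Let $t$ attain the maximum in (8) for $b=a$. Let $\mathcal B$ consist of the self-adjoint operators $S$ on $M$ with $S_{jj}=0$ and $\|S\|\le t$. Evaluation on exponential vectors shows that the $(j,l)$ block of $N^*\Gamma(S)N$ is $N_j^*\Gamma(S_{jl})N_l$. The diagonal blocks vanish, because $\Gamma(0)$ is the expectation operator. Thus $S\mapsto a^{-2}(R-N^*\Gamma(S)N)$ maps $\mathcal B$ into itself, and as before it has a fixed point $S$.

Since $I+S\ge0$, there are jointly Gaussian isonormal processes $G_j$ with cross-covariances $S_{jl}$. Given these, draw the $X_j$ independently from their conditional laws. By (9), the cross-correlation operators are the $R_{jl}$.

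In the stationary case, use the same conditional law for every $j$, and restrict $\mathcal B$ to the operators whose blocks depend only on $j-l$. This subset is convex, closed, and preserved by the map. The resulting sequence $(G_j)$ is stationary, and hence so is $(X_j)$. ◇

## Appendix

The following known facts are used above.

**(A1)** Let $\xi,\eta$ be random elements of Polish spaces, and let $f,g$ be Borel maps into Polish spaces. Every coupling of $f(\xi)$ and $g(\eta)$ is induced by a coupling of $\xi$ and $\eta$. It is obtained by sampling from the regular conditional laws.

**(A2)** (Mehler's formula; Janson, 1997, Chapter 4.) Let $G,G'$ be jointly Gaussian isonormal processes with $E[G(U)G'(V)]=\langle U,SV\rangle$. The operator $\Gamma(S):g(G')\mapsto E[g(G')\mid G]$ maps the $m$-th Wiener chaos of $G'$ into that of $G$, with norm at most $\|S\|^m$. The exponential vectors $\mathcal E(U)=\exp(G(U)-\|U\|^2/2)$ span a dense subspace of the square integrable functions of $G$, and similarly for $G'$. They satisfy $\langle\mathcal E(U),\Gamma(S)\mathcal E'(V)\rangle=\exp\langle U,SV\rangle$.

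**(A3)** Let $\mathbf W=\mathbf U+\sigma\mathbf Z$, where $\mathbf U$ is square integrable and $\mathbf Z$ is standard normal and independent of $\mathbf U$. Then
$$E\big|\mathbf U-E[\mathbf U\mid\mathbf W]\big|^2\le2\sigma^2I(\mathbf U;\mathbf W).$$
This holds because the information is half the integral of the nonincreasing minimum mean square error over signal-to-noise ratios in $[0,\sigma^{-2}]$ (Guo, Shamai and Verdú, 2005).

If a random vector $\xi$ satisfies $Ee^{\langle v,\xi\rangle}\le e^{K^2|v|^2/2}$ for all $v$, then for any random vector $\mathbf W$,
$$E\big|E[\xi\mid\mathbf W]\big|^2\le2K^2I(\xi;\mathbf W).$$
This is the Donsker-Varadhan inequality for linear functions, applied to the conditional laws of $\xi$; compare Russo and Zou (2016).

**(A4)** (Klartag and Lehec, 2025, in the equivalent form for densities.) There is a universal constant $C_0$ such that every log-concave probability density on $\mathbb R^k$ with identity covariance is bounded by $C_0^k$.

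**(A5)** A set $\Lambda\subset\mathbb Z$ is *Sidon* if there is a constant $C$ such that $\sum|c_n|\le C\|f\|_\infty$ for all finite sums $f(\theta)=\sum_{n\in\Lambda}c_ne^{2\pi in\theta}$. For a Sidon set, these sums satisfy $\|f\|_p\le C'\sqrt p\,\|f\|_2$ for all $p\ge2$ (Rudin, 1960). Conversely, let $g_n$ be independent standard complex normal variables. If there is $c>0$ such that
$$E\sup_\theta\Big|\sum_{n\in\Lambda}d_ng_ne^{2\pi in\theta}\Big|\ge c\sum d_n$$
for all finitely supported $d_n\ge0$, then $\Lambda$ is Sidon (Rider, 1975; see Pisier, 2017, for the Gaussian form).

**(A6)** (Schoenberg and Freedman; see Kallenberg, 2005, Chapter 1.) An infinite random sequence whose finite sections have rotation invariant laws is distributed as $(LG_1,LG_2,\dots)$, where the $G_i$ are independent standard normal variables and $L\ge0$ is independent of them.
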